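# A Path Averaging Approach for Distributed System State Estimation at Near-Optimal Speed

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents that estimate their states from noisy relative measurements commonly run a linear iteration with a row-stochastic matrix. This work considers all convergent time-invariant averaging iterations of this kind, with any amount of memory, on connected undirected networks with equally weighted measurements. Their trade-off between speed and accuracy is determined on every graph, up to polylogarithmic factors and any fixed additive tolerance in accuracy. In particular, every network with $n$ agents, $m$ links and normalized spectral gap $\lambda_1$ admits such an iteration with $O(\varepsilon^{-1}m\log^5 n)$ nonzero coefficients that terminates in $O(\varepsilon^{-1}\lambda_1^{-1/2}\log^5 n)$ steps. Its cost and error covariance are within a factor $1+\varepsilon$ of those of least squares. The Proximal Point scheme needs at least $1/(2\lambda_1)$ steps to halve its worst-case error. The matrix is designed offline from the graph, and the memory bound is on the network total rather than on each agent.

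## 1. Introduction

Clock synchronization, localization and sensor calibration all require the agents of a network to recover their states from noisy differences measured along the links. The reference solution is the Least-Squares (LS) estimate, whose error variances are effective resistances (Barooah and Hespanha, 2007). It is usually computed by letting each agent repeatedly average the values suggested by its neighbors. Such rules are simple and tolerate delays, but they can be very slow.

Several remedies have been studied. Fabris et al. (2021a) introduce a Proximal Point (PP) scheme, optimize its penalty, and find that its convergence factor vanishes only on the complete graph. Fabris et al. (2021b) allow a different parameter for each agent. Changing the weights given to the neighbors is more delicate, since it generally changes the limit and increases its variance (Barooah et al., 2007).

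For the simpler task of computing an average, extra memory is known to help. It can be used with signed weights (Oreshkin et al., 2010) or through lifted Markov chains (Chen et al., 1999; Diaconis et al., 2000; Jung et al., 2010). These lifts control a stationary distribution, which does not determine the accuracy of an estimate from relative measurements. Finally, general message-passing algorithms solve Laplacian systems in an almost optimal number of rounds (Forster et al., 2021; Anagnostides et al., 2021). They need no offline design and respect a bandwidth limit on each link, but they are not averaging iterations.

This work determines how fast an averaging iteration of given accuracy can be. For measurements bounded by one, let $\eta(T)$ be the worst relative increase of the LS cost when all estimates must lie in an interval of length $T$. Two statements are proved for every connected undirected graph with equally weighted measurements.

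- An averaging iteration that halves its error in $\tau$ steps has relative excess cost at least $\eta(4\tau)$, whatever its memory.
- For every $T$ with $\eta(T)<\infty$ and every $\varepsilon\in(0,1]$, some averaging iteration has excess at most $\varepsilon+O(\log^{11}n)\,\eta(T)$. It terminates in $O(\varepsilon^{-1}T\log^4n)$ steps and has $O(\varepsilon^{-1}m\log^5n)$ nonzero coefficients in total.

Some extra memory is necessary: on the ring, one register per agent and bounded excess force a quadratic time.

The proof borrows the elimination of diagonally dominant sets (Kyng et al., 2016), the level-set analysis of electrical flows (Schild et al., 2018), and importance sampling in the manner of Spielman and Srivastava (2011). Lem. 7 adapts random shifts (Miller et al., 2013) and the mixed metrics used in hop-constrained routing (Ghaffari et al., 2021; Haeupler et al., 2021). The main new step is Lem. 6, which turns a small value of $\eta(T)$ into short flows that overlap little.

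Sec. 2 states the problem. Sec. 3 gives the lower bounds and the scheme, and Sec. 4 proves the main theorem. Sec. 5 examines specific topologies, and Sec. 6 concludes.

## 2. Estimation by Averaging Schemes

This section fixes the notation and introduces the schemes to be compared.

### 2.1 Network Model

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected simple graph with $n\ge3$ nodes and $m$ arbitrarily oriented edges. Its incidence matrix $B$ is defined by $(Bx)_e=x_i-x_j$ for $e=(i,j)$. The Laplacian is $L=B^\top B$, the degree matrix is $D$, and $\lambda_1$ is the smallest positive eigenvalue of $D^{-1}L$. The matrix $\Pi=BL^\dagger B^\top$ projects orthogonally onto the range of $B$.

A path $\gamma$ from $i$ to $j$ has $|\gamma|$ edges and a signed indicator $\chi_\gamma\in\mathbb R^m$, so that $\chi_\gamma^\top Bx=x_i-x_j$. For $w\in\mathbb R^m$, let $w(\gamma)=\sum_{e\in\gamma}w_e$. A *unit flow* from $v$ to a set $S\not\ni v$ is a vector $g$ such that $B^\top g$ agrees with the coordinate vector $e_v$ outside $S$.

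The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\operatorname{osc}x=\max_ix_i-\min_ix_i$. Throughout,
$$\Theta=\log(n+1),$$
and $C$ is an absolute constant that may change from line to line.

### 2.2 Problem Statement

Agent $i$ holds a measurement $\tilde x_{ij}$ of $x_j-x_i$ for each neighbor $j$. Put $y_{ij}=(\tilde x_{ji}-\tilde x_{ij})/2=-y_{ji}$ and $y_{ii}=0$. Up to a term independent of $x$, the LS cost is $\|Bx-y\|^2$. It is minimized by $x^\star=L^\dagger B^\top y$, with value $\|(I-\Pi)y\|^2$.

An *averaging scheme* $\Sigma$ has finitely many scalar registers. Register $a$ belongs to agent $i(a)$, and each agent designates one of its registers as its output. The update is
$$
\Sigma:\qquad \zeta_a(k+1)=\sum_bF_{ab}\big(\zeta_b(k)+y_{i(a)i(b)}\big).\tag{1}
$$
Here $F$ is row-stochastic, and $F_{ab}=0$ unless $i(a)$ and $i(b)$ are equal or adjacent. An equilibrium is required to exist for every $y$, and the *halving time*
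$$
\tau(\Sigma)=\min\{k:\ \operatorname{osc}(F^k\zeta)\le\tfrac12\operatorname{osc}\zeta\ \text{ for all }\zeta\}
$$
is required to be finite.

Every trajectory then converges. Up to a common constant, the limiting output $\hat x(y)$ is unique, is linear in $y$, and satisfies $\hat x(Bx)=x$. The scheme *settles in $N$ steps* if every trajectory is at equilibrium from step $N$ on. This implies $\tau(\Sigma)\le N$.

The *size* $|\Sigma|$ is the number of nonzero entries of $F$. It bounds the total memory and the number of scalars transmitted per step. The *excess* $\mathfrak e(\Sigma)$ is the least $\mathfrak e\ge0$ such that
$$
\|B\hat x(y)-y\|^2\le(1+\mathfrak e)\,\|(I-\Pi)y\|^2\qquad\text{for all }y.
$$

The excess also measures statistical efficiency. Indeed, $B\hat x=(\Pi+E)y$ with $E=\Pi E(I-\Pi)$ and $\mathfrak e=\|E\|^2$. Under unit white noise on $y$, the covariance of $B\hat x$ is $\Pi+EE^\top$, while that of $Bx^\star$ is $\Pi$. Hence $1+\mathfrak e$ is the largest ratio of the two variances over all linear combinations of state differences.

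**Problem 1.** Given $\mathcal G$, determine which combinations of halving time, excess and size are achievable.

The PP scheme with penalty $\rho>0$ has one register per agent and $F=I-(D+\frac\rho2I)^{-1}L$. Its excess is zero. By the Courant–Fischer theorem, $F$ has a nonconstant eigenvector with eigenvalue at least $1-\lambda_1$. Therefore $\tau\ge1/(2\lambda_1)$ for every such penalty.

## 3. Distributed Path-Based Solution

The limits common to all schemes are derived first. A scheme built from weighted paths is then introduced.

### 3.1 Preliminary Observations

Define the *confinement profile* $\eta(T)$ as the least $\eta\ge0$ for which every $y$ with $\|y\|_\infty\le1$ admits an $x$ satisfying
$$
\operatorname{osc}x\le T,\qquad \|Bx-y\|^2\le(1+\eta)\|(I-\Pi)y\|^2.\tag{2}
$$
Set $\eta(T)=\infty$ if there is none. The second inequality is equivalent to $\|Bx-\Pi y\|\le\sqrt\eta\,\|(I-\Pi)y\|$.

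The profile is nonincreasing. Taking for $y$ the gradient of a distance function shows that it is infinite for $T<\operatorname{diam}\mathcal G$. It vanishes exactly when $T$ is at least the *electrical length*
$$
\ell=\max_{\|y\|_\infty\le1}\operatorname{osc}x^\star=\max_{i,j}\|BL^\dagger(e_i-e_j)\|_1 .
$$

**Proposition 1.** Every averaging scheme satisfies
$$
\mathfrak e(\Sigma)\ge\eta\big(4\tau(\Sigma)\big),\qquad |\Sigma|\ge\frac{m}{2+\mathfrak e(\Sigma)} .
$$

*Proof.* Let $\|y\|_\infty\le1$. An equilibrium solves $\zeta=F\zeta+u$ with $\|u\|_\infty\le1$, so $\zeta=F^\tau\zeta+\sum_{k<\tau}F^ku$. Thus $\operatorname{osc}\zeta\le\frac12\operatorname{osc}\zeta+2\tau$, and $\hat x(y)$ satisfies (2) with $T=4\tau$ and $\eta=\mathfrak e$.

Next, let $H$ be the set of edges used by $F$. Take $y=0$ on $H$ and $y=Be_i$ elsewhere. The output is constant, so its cost is the number of edges at $i$ outside $H$. The cost of $e_i$ is the number of edges at $i$ inside $H$. Comparing these costs and summing over $i$ gives $m-|H|\le(1+\mathfrak e)|H|$, and $|H|\le|\Sigma|$. $\square$

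The next bound uses the standard entropy method; see, e.g., Benjamini et al. (2015).

**Lemma 1.** It holds that $\ell\le\min\{n,\ C\Theta/\sqrt{\lambda_1}\}$.

*Proof.* An electrical unit flow is acyclic, hence a convex combination of simple paths. This gives $\ell\le n$.

Fix a node $v$ and solve $D\dot p=-Lp$ with $Dp(0)=e_v$. Then $\int_0^\infty Bp\,dt$ is the electrical flow with divergence $e_v-D\mathbf 1/(2m)$. By the triangle inequality it suffices to bound its $1$-norm.

The entropy $H(t)=-\sum_iD_{ii}p_i\log p_i$ lies in $[0,\log 2m]$. Since $\sum_{(i,j)\in\mathcal E}(p_i+p_j)=1$, the Cauchy–Schwarz inequality gives
$$
\|Bp\|_1^2\le\sum_{(i,j)}\frac{(p_i-p_j)^2}{p_i+p_j}\le\sum_{(i,j)}(p_i-p_j)\log\frac{p_i}{p_j}=\dot H .
$$
The interval up to $t_0=4\lambda_1^{-1}\log n$ therefore contributes at most $\sqrt{t_0\log 2m}$. The remainder contributes at most one, because $\|Bp\|_1\le\sqrt m\,e^{-\lambda_1t}$ and $\lambda_1\ge1/(2m\operatorname{diam}\mathcal G)\ge n^{-3}$ (Chung, 1997). $\square$

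### 3.2 Solution Derivation

Nested sets $\mathcal V=S_0\supset\dots\supset S_J=\{o\}$ are built as follows. The Schur complement of $L$ onto $S_j$ is the Laplacian $L_j$ of a connected weighted graph. Take a maximum cut of that graph, call its larger side $A_j$, and let $S_{j+1}$ be the other side. Then $J\le\log_2n$, and every node of $A_j$ sends at least half of its weighted degree to $S_{j+1}$.

For $v\in A_j$, write $S^v=S_{j+1}$. Let $h_v$ equal one at $v$, vanish on $S^v$, and be harmonic in $\mathcal G$ elsewhere. Define
$$
c_v=\|Bh_v\|^2,\qquad f_v=Bh_v/c_v,\qquad Q=\big[\sqrt{c_v}\,f_v\big]_{v\ne o}\in\mathbb R^{m\times(n-1)}.
$$
Thus $f_v$ is the electrical unit flow from $v$ to $S^v$, and $\Pi Q=Q$. The Dirichlet principle gives $c_v\le D_{vv}$. Every path $\gamma$ from $v$ to $S^v$ satisfies
$$
1=(\chi_\gamma^\top Bh_v)^2\le c_v|\gamma|.\tag{3}
$$

**Lemma 2.** It holds that $Q^\top Q\succeq I/3$, and $\sum_{v\in A_j}h_v\le2$ at every node, for each $j$.

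*Proof.* Let $M$ be the block of $L_j$ indexed by $A_j$, let $\Delta$ be its diagonal, and let $\Gamma=\operatorname{diag}(c_v)_{v\in A_j}$. The cut property gives $M\mathbf 1\ge\frac12\Delta\mathbf 1$ and $\frac12\Delta\preceq M\preceq\frac32\Delta$. The entries of $M^{-1}$ are nonnegative.

The function $h_v/c_v$ is the Green function of $L$ grounded on $S_{j+1}$. Its restriction to $A_j$ is therefore column $v$ of $M^{-1}$. It follows that $f_u^\top f_v=(M^{-1})_{uv}$ for $u,v\in A_j$, and that $\frac12\Delta_{vv}\le c_v\le\Delta_{vv}$.

The Gram matrix of level $j$ is thus $\Gamma^{1/2}M^{-1}\Gamma^{1/2}\succeq I/3$. Different levels are orthogonal: if $u$ belongs to a later level than $v$, then $Lh_u$ is supported in $S^v$, where $h_v$ vanishes.

On $A_j$, the sum $\sum_{v\in A_j}h_v$ equals $M^{-1}\Gamma\mathbf 1\le M^{-1}\Delta\mathbf 1\le2\cdot\mathbf 1$. It vanishes on $S_{j+1}$ and is harmonic outside $S_j$, so the maximum principle concludes the proof. $\square$

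A *path system* $\mathcal P$ is a finite family of pairs $(\gamma_s,\mu_s)$, with repetitions allowed. Each $\gamma_s$ is a simple path from a node $v_s\ne o$ to $S^{v_s}$, and $\mu_s>0$. The system is *normalized* if the weights of the paths leaving each node sum to at most one.

Let $Q(\mathcal P)$ be the matrix with columns $\sqrt{c_v}\sum_{s:v_s=v}\mu_s\chi_{\gamma_s}$, and define the *load*
$$
\Lambda(\mathcal P)=\max_{w\ge0,\ \|w\|=1}\ \sum_sc_{v_s}\mu_s\,w(\gamma_s)^2 .
$$
For a normalized system, the Cauchy–Schwarz inequality gives $\|Q(\mathcal P)\|^2\le\Lambda(\mathcal P)$.

The scheme $\Sigma_{\mathcal P}$ is defined by three rules.

- The output register of $o$ keeps its value.
- Each path has one relay register at each interior node. A relay copies the next register on its path and adds the measurement of that edge. The last register of a path is the output of its endpoint.
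- The output of $v\ne o$ performs the same operation along each path leaving $v$, and averages the results with weights proportional to $\mu_s$.

**Lemma 3.** Suppose that $\|\Pi Q(\mathcal P)-Q\|\le1/4$. Then $\Sigma_{\mathcal P}$ is an averaging scheme that settles in $J\max_s|\gamma_s|$ steps, and
$$
|\Sigma_{\mathcal P}|\le1+\sum_s|\gamma_s|,\qquad \mathfrak e(\Sigma_{\mathcal P})\le16\,\|(I-\Pi)Q(\mathcal P)\|^2 .
$$

*Proof.* Write $R=Q(\mathcal P)$. By Lem. 2, the singular values of $\Pi R$ are at least $3^{-1/2}-\frac14>\frac14$. In particular, some path leaves every $v\ne o$, so the scheme is well defined. Each path ends at a later level, so every chain of dependencies reaches the output of $o$ within $J\max_s|\gamma_s|$ steps. Each edge of a path accounts for at most one entry of $F$.

The equilibrium equations of the outputs are $R^\top(B\hat x-y)=0$, that is,
$$
(\Pi R)^\top(B\hat x-\Pi y)=\big((I-\Pi)R\big)^\top(I-\Pi)y .
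$$
The $n-1$ columns of $\Pi R$ span the range of $B$. Hence $\|B\hat x-\Pi y\|\le4\|(I-\Pi)R\|\,\|(I-\Pi)y\|$. $\square$

A system of small load can be thinned to nearly linear size.

**Lemma 4.** Let $\mathcal P$ be normalized, let $K\ge\Theta$, and let $l_s\ge|\gamma_s|$. Keep each index $s$ independently with probability $p_s=\min\{1,Kc_{v_s}l_s\mu_s\}$, and give it weight $\mu_s/p_s$. With probability at least $0.9$, the resulting system $\widetilde{\mathcal P}$ satisfies
$$
\|Q(\widetilde{\mathcal P})-Q(\mathcal P)\|^2\le C\Theta\,(1+\Lambda(\mathcal P))/K .
$$
If $l_s=|\gamma_s|$ for all $s$, then with probability at least $0.9$ the kept paths have total length at most $10K\Lambda(\mathcal P)m$.

*Proof.* The matrix Bernstein inequality (Tropp, 2012, Thm. 1.6) concerns independent centered $d_1\times d_2$ matrices $Z_s$ with $\|Z_s\|\le r$. If $\sigma^2$ bounds both $\|\sum\mathbb EZ_sZ_s^\top\|$ and $\|\sum\mathbb EZ_s^\top Z_s\|$, it states that
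$$
\mathbb P\Big(\Big\|\sum_sZ_s\Big\|\ge t\Big)\le(d_1+d_2)\exp\Big(-\frac{t^2/2}{\sigma^2+rt/3}\Big).
$$
Take $Z_s=(\beta_s/p_s-1)\mu_s\sqrt{c_{v_s}}\,\chi_{\gamma_s}e_{v_s}^\top$, where $\beta_s$ indicates that $s$ is kept. Only indices with $p_s<1$ contribute. By (3), $\|Z_s\|\le1/K$, and
$$
\sum_s\mathbb EZ_s^\top Z_s\preceq\sum_s\frac{\mu_s|\gamma_s|}{Kl_s}e_{v_s}e_{v_s}^\top\preceq\frac IK,\qquad
\sum_s\mathbb EZ_sZ_s^\top\preceq\sum_s\frac{\mu_s}{Kl_s}\chi_{\gamma_s}\chi_{\gamma_s}^\top\preceq\frac{\Lambda(\mathcal P)}KI .
$$
This proves the first claim. For the second, taking $w$ constant in the definition of the load shows that the expected total length is at most $K\sum_sc_{v_s}\mu_s|\gamma_s|^2\le K\Lambda(\mathcal P)m$. Markov's inequality concludes the proof. $\square$

## 4. Convergence Analysis

It remains to find systems of short paths with small load. Lem. 5 extracts them from short flows, and Lem. 6 supplies these flows when $\eta(T)$ is small. Lem. 7 treats the remaining case.

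### 4.1 Insight on the Flows $f_v$

Put $\omega_v=h_v+1/n$. For $e=(i,j)$, let $\omega_{v,e}$ be the logarithmic mean of $\omega_v(i)$ and $\omega_v(j)$, and define an inner product on flows:
$$
\frac1{\omega_{v,e}}=\int_0^1\frac{dt}{t\,\omega_v(i)+(1-t)\,\omega_v(j)},\qquad
\langle f,g\rangle_v=c_v\sum_e\frac{f_eg_e}{\omega_{v,e}} .
$$
Then $\langle g,f_v\rangle_v=g^\top B\log\omega_v$ for every $g$. In particular,
$$
\langle\chi_\gamma,f_v\rangle_v=\Theta\quad\text{for every path }\gamma\text{ from }v\text{ to }S^v,\tag{4}
$$
while the product vanishes for cycles and for paths with both ends in $S^v$.

The logarithmic mean is at most the arithmetic mean, so Lem. 2 yields
$$
\sum_{v\ne o}\omega_{v,e}\le2J+1\le4\Theta .\tag{5}
$$
For any vectors $g_v$ and $w$ one has $c_v(g_v^\top w)^2\le\|g_v\|_v^2\sum_e\omega_{v,e}w_e^2$. Summing over $v$ gives
$$
\big\|[\sqrt{c_v}\,g_v]_{v\ne o}\big\|^2\le4\Theta\max_v\|g_v\|_v^2 .\tag{6}
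$$
Each flow can therefore be modified separately, provided that the change is small in its own norm.

**Lemma 5.** For each $v\ne o$, let $g_v$ be a unit flow from $v$ to $S^v$ with $\|g_v\|_1\le T_1$ and $\|g_v-f_v\|_v\le\delta$. For every $q\in(0,1]$ there is a normalized system $\mathcal P$ with
$$
\max_s|\gamma_s|\le T_1/q,\qquad\Lambda(\mathcal P)\le8\Theta^2,\qquad\|Q(\mathcal P)-Q\|^2\le128\,\Theta\delta^2+8q\Theta^2 .
$$
There is also a normalized system $\mathcal P_0$ with $Q(\mathcal P_0)=Q$ and $\Lambda(\mathcal P_0)\le8\Theta^2$.

*Proof.* Fix $v$, and write $g=g_v$ and $\xi=g-f_v$. Regarding $S^v$ as one node, decompose $g$ into cycles and simple paths from $v$ to $S^v$, all following the direction of $g$. The paths have total weight one.

If $r$ is a part of this decomposition whose paths have total weight $\beta$, then (4) gives
$$
\|r\|_v^2\le\langle r,g\rangle_v=\beta\Theta+\langle r,\xi\rangle_v .\tag{7}
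$$

Two parts are discarded. The first, $r_1$, consists of the cycles and of the paths with $\langle\chi_\gamma,g\rangle_v>2\Theta$. Here $\langle r_1,g\rangle_v\ge2\beta\Theta$, so (7) gives $\beta\Theta\le\langle r_1,\xi\rangle_v$ and then $\|r_1\|_v\le2\delta$.

The second, $r_2$, consists of the remaining paths longer than $T_1/q$. Their weight is at most $q$ by Markov's inequality, so (7) gives $\|r_2\|_v\le\delta+\sqrt{q\Theta}$.

The retained flow is thus within $4\delta+\sqrt{q\Theta}$ of $f_v$, and (6) bounds $Q(\mathcal P)-Q$. For a retained path, the Cauchy–Schwarz inequality gives
$$
c_v\,w(\gamma)^2\le\langle\chi_\gamma,g\rangle_v\sum_{e\in\gamma}\frac{\omega_{v,e}w_e^2}{|g_e|}\le2\Theta\sum_{e\in\gamma}\frac{\omega_{v,e}w_e^2}{|g_e|}.
$$
The paths through $e$ have total weight at most $|g_e|$. Summing over the paths and over $v$, and using (5), bounds the load.

For $\mathcal P_0$, take $g_v=f_v$ and impose no length limit. Since $f_v$ is acyclic and (4) holds, nothing is discarded. $\square$

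**Lemma 6.** There is an absolute constant $\kappa_0>0$ with the following property. If $\eta=\eta(T)\le\kappa_0\Theta^{-4}$, then every $v\ne o$ has a unit flow $g_v$ to $S^v$ such that
$$
\|g_v\|_1\le C\Theta T,\qquad\|g_v-f_v\|_v^2\le C\Theta^5\eta .
$$

*Proof.* Drop the index $v$ from $c_v,f_v,h_v,\omega_v$ and $S^v$. Note that $T\ge1$.

*Step 1: dual formulation.* The claim is that $f$ lies in the sum of two compact convex sets. One is a $1$-norm ball. The other is a $\|\cdot\|_v$-ball in the space of flows with zero divergence outside $S$. The orthogonal complement of that space is $\{B\phi:\phi|_S=0\}$. By comparing support functions, it suffices to prove
$$
f^\top z\le C\Theta T+C\Theta^{5/2}\sqrt\eta\,\Big(c^{-1}\sum_e\omega_eb_e^2\Big)^{1/2}\tag{8}
$$
whenever $\|z\|_\infty\le1$, $\phi|_S=0$ and $b=B\phi-z$.

*Step 2: passage to intervals.* Regard each edge as a unit interval. A *potential* is a continuous function on the resulting space that is smooth on each closed edge. Primes denote derivatives along edges, oriented so that $\int_e\psi'=(B\psi)_e$. For a potential $\psi$, let $\mathsf L\psi$ be the signed measure defined by $\int\psi'\varphi'=\int\varphi\,d(\mathsf L\psi)$ for all potentials $\varphi$. Write $|\mathsf L\psi|$ for its total variation.

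Extend $h$ and $\omega$ linearly on the edges, and let $\nu$ be the measure with density $h'^2/(c\omega)$. Put
$$
\|g\|_-^2=c\int\frac{g^2}{\omega},\qquad\|g\|_+^2=\frac1c\int\omega g^2,\qquad[\varphi]^2=\int\varphi^2d\nu .
$$
On edge $e$, let $z=z_e$ and $b=b_e\omega_e/\omega$, and extend $\phi$ so that $\phi'=z+b$. The last factor in (8) is then $\|b\|_+$.

The flow $f$ is a convex combination of paths from $v$ to $S$ along which $h$ strictly decreases, and these use each edge with total weight $|h'|/c$. On each path, $t=\log\omega$ covers an interval of length $\Theta$. If $\varphi|_S=0$, then $\int\varphi^2dt\le\Theta^2\int(d\varphi/dt)^2dt$ on that path. Averaging over the paths shows that $\nu$ has mass $\Theta$ and that
$$
[\varphi]\le\Theta\|\varphi'\|_+\qquad\text{if }\varphi|_S=0 .\tag{9}
$$

*Step 3: use of the profile.* For any potentials $\psi,\varphi$ and any edgewise smooth $u$ with $|u|\le1$,
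$$
\Big|\int\psi'u\Big|\le2T|\mathsf L\psi|+\sqrt\eta\,\|\psi'\|_{L^2}\|u-\varphi'\|_{L^2}.\tag{10}
$$
To see this, let $\bar u$ be the vector of edge averages of $u$. By (2), some $x$ with $\|x\|_\infty\le T/2$ satisfies
$$
\|Bx-\Pi\bar u\|\le\sqrt\eta\,\|\bar u-B\varphi\|\le\sqrt\eta\,\|u-\varphi'\|_{L^2}.
$$
Extend $x$ by $x'=(Bx)_e+u-\bar u_e$ on edge $e$. Then $|x|\le T/2+1\le2T$ everywhere, and
$$
\int\psi'u=\int x\,d(\mathsf L\psi)+(B\psi)^\top(\Pi\bar u-Bx).
$$
Since $\|B\psi\|\le\|\psi'\|_{L^2}$, inequality (10) follows.

*Step 4: localization.* Divide the range of $\log\omega$ into $\lceil\Theta\rceil$ equal intervals. Take a smooth partition of unity whose $k$-th member equals one near the $k$-th grid point and is supported in the two adjacent intervals. Its first two derivatives can be bounded by an absolute constant. Composing with $\log\omega$ gives potentials $\theta_k$ with
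$$
|\theta_k'|\le C|h'|/\omega,\qquad|\theta_k''|\le Ch'^2/\omega^2 .
$$
The measure $\mathsf L\theta_k$ has no atoms, because $\theta_k$ is locally constant at $v$ and on $S$, while $h$ is harmonic at every other node. The functions $\tilde\theta_k=\theta_{k-1}+\theta_k+\theta_{k+1}$ equal one on the support of $\theta_k$. Their supports have bounded overlap, and $\omega$ varies by a bounded factor on each of them.

Let $a$ be a potential, and set $\psi=\omega a/c$ and $N=\|a'\|_++[a]$. Then $\|\psi'\|_-\le N$. The product rule gives
$$
\mathsf L(\theta_k\psi)=\theta_k\,\mathsf L\psi-2\theta_k'\psi'-\theta_k''\psi .
$$
Together with the derivative bounds and the Cauchy–Schwarz inequality, it yields
$$
\sum_k|\mathsf L(\theta_k\psi)|\le|\mathsf L\psi|+C\sqrt\Theta\,N .
$$
The derivative bounds also give
$$
\sum_k\|(\theta_k\psi)'\|_-^2\le CN^2,\qquad
\sum_k\|\tilde\theta_kb+\tilde\theta_k'\phi\|_+^2\le C\big(\|b\|_+^2+[\phi]^2\big).
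$$

Apply (10) with $\theta_k\psi$ in place of $\psi$, $u=\tilde\theta_kz$ and $\varphi=\tilde\theta_k\phi$. Here $u-\varphi'=-\tilde\theta_kb-\tilde\theta_k'\phi$. Since $\omega$ varies by a bounded factor on the support, the product of the two $L^2$ norms is at most $C\|(\theta_k\psi)'\|_-\|u-\varphi'\|_+$. Summing over $k$ gives
$$
\Big|\int\psi'z\Big|\le CT\big(|\mathsf L\psi|+\sqrt\Theta\,N\big)+C\sqrt\eta\,N\big(\|b\|_++[\phi]\big).\tag{11}
$$

*Step 5: bound on $[\phi]$.* Let $\psi$ solve the Dirichlet problem
$$
\psi|_S=0,\qquad\int\psi'\varphi'=\int\phi\varphi\,d\nu\quad\text{whenever }\varphi|_S=0 .
$$
The maximum principle, applied to the positive and negative parts of the source, gives $|\mathsf L\psi|\le2\int|\phi|\,d\nu\le2\sqrt\Theta\,[\phi]$.

Put $a=c\psi/\omega$ and test the equation with $\varphi=a$:
$$
[\phi][a]\ge\int\psi'a'=\|a'\|_+^2+\frac1{2c}\int h'(a^2)'=\|a'\|_+^2+\frac{a(v)^2}2 .
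$$
By (9), $\|a'\|_+\le\Theta[\phi]$, and so $N\le2\Theta^2[\phi]$. Testing with $\varphi=\phi$ and using (11) now gives
$$
[\phi]^2=\int\psi'(b+z)\le C[\phi]\Big(\Theta^2\|b\|_++\Theta^{5/2}T+\sqrt\eta\,\Theta^2\big(\|b\|_++[\phi]\big)\Big).
$$
For small $\kappa_0$, the term in $[\phi]^2$ on the right is absorbed by the left side. Hence
$$
[\phi]\le C\big(\Theta^{5/2}T+\Theta^2\|b\|_+\big).\tag{12}
$$

Finally, apply (11) with $a\equiv1$, for which $\psi'=f$, $N=\sqrt\Theta$ and $|\mathsf L\psi|=2$. Inserting (12) and using $\sqrt\eta\,\Theta^2\le1$ proves (8). $\square$

**Lemma 7.** Let $\eta=\eta(T)<\infty$ and $T'=8T\log(8n)$. There are normalized systems $\mathcal P=\{(\gamma_s,\mu_s)\}$ and $\mathcal P'=\{(\gamma_s',\mu_s)\}$ such that $\gamma_s'$ has the same endpoints as $\gamma_s$, and
$$
|\gamma_s'|\le\min\{|\gamma_s|,T'\},\qquad Q(\mathcal P)=Q,\qquad\Lambda(\mathcal P)\le8\Theta^2,\qquad\Lambda(\mathcal P')\le C\Theta^5(1+\eta).
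$$

*Proof.* Start from the system $\mathcal P_0$ of Lem. 5, and write $b_s=c_{v_s}\mu_s$. Fix $w\ge0$ with $\|w\|=1$. For $\alpha>0$, let $d_\alpha$ be the shortest-path metric with edge lengths $w_e+\alpha$. Let $I_\alpha$ be the set of indices whose endpoints are at $d_\alpha$-distance greater than $\alpha T'$. The first goal is the bound
$$
(\alpha T)^2\sum_{s\in I_\alpha}b_s\le64\,\Theta^2(1+\eta).\tag{13}
$$

Take independent standard Gumbel variables $G_j$, $j\in\mathcal V$. Put $r=4\alpha T$ and
$$
\phi_i=\max_j\big(rG_j-d_\alpha(i,j)\big).
$$
The maximizer is $j$ with probability proportional to $e^{-d_\alpha(i,j)/r}$. It thus lies outside the ball of radius $\alpha T'/2=r\log(8n)$ around $i$ with probability at most $1/8$.

For $s\in I_\alpha$, the balls around the two endpoints are disjoint. The maxima restricted to them are independent shifted Gumbel variables of scale $r$, and their difference has density at most $1/(4r)$. Consequently, $|\chi_{\gamma_s}^\top B\phi|\ge2\alpha T$ with probability at least $1/2$.

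Since $|(B\phi)_e|\le w_e+\alpha$, there is a $z$ with $\|z\|_\infty\le\alpha$ and $\|B\phi-z\|\le1$. By (2), some $x$ has $\operatorname{osc}x\le\alpha T$ and $\|Bx-z\|^2\le1+\eta$. Then $\psi=\phi-x$ satisfies $\|B\psi\|^2\le4(1+\eta)$, and the load bound gives
$$
\sum_sb_s(\chi_{\gamma_s}^\top B\psi)^2\le32\,\Theta^2(1+\eta).
$$
For $s\in I_\alpha$, one has $|\chi_{\gamma_s}^\top B\psi|\ge\alpha T$ with probability at least $1/2$. Taking expectations proves (13).

Now keep every path of length at most $T'$. These contribute at most $8\Theta^2$ to $\sum_sb_sw(\gamma_s')^2$. If other paths exist, then $T'<n$, and they are replaced as follows.

Consider the scales $\alpha=2^{-k}$ with $0\le k\le\lceil2\log_2n\rceil$. The set $I_1$ is empty, because $T\ge\operatorname{diam}\mathcal G$. For each long path, take the smallest scale with $s\notin I_\alpha$, and let $\gamma_s'$ be a $d_\alpha$-shortest path. Then $|\gamma_s'|\le T'$ and $w(\gamma_s')\le\alpha T'$.

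The smallest scale contributes at most one, since $\sum_sb_s\le2m\le n^2$. At any other scale $s\in I_{\alpha/2}$, so (13) bounds the contribution by $C\Theta^4(1+\eta)$. Altogether,
$$
\sum_sb_s\,w(\gamma_s')^2\le C\Theta^5(1+\eta).\tag{14}
$$

It remains to remove the dependence on $w$. To each of the finitely many admissible replacements associate the matrix $W=\sum_sb_s|\chi_{\gamma_s'}||\chi_{\gamma_s'}|^\top$, with entrywise absolute values. If $X\succeq0$ has trace one, then $\operatorname{tr}(XW)\le\sum_sb_sw(\gamma_s')^2$ for $w_e=\sqrt{X_{ee}}$. By (14) and the minimax theorem, some distribution on replacements has $\|\mathbb EW\|\le C\Theta^5(1+\eta)$. Splitting each index of $\mathcal P_0$ according to this distribution gives $\mathcal P$ and $\mathcal P'$. $\square$

### 4.2 Convergence Properties of Scheme $\Sigma_{\mathcal P}$

The lower bounds of Prop. 1 can now be approached simultaneously.

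**Theorem 1.** There is an absolute constant $C$ with the following property. For every connected graph $\mathcal G$, every $T$ with $\eta(T)<\infty$ and every $\varepsilon\in(0,1]$, some averaging scheme $\Sigma$ settles in at most $C\Theta^4T/\varepsilon$ steps and satisfies
$$
\mathfrak e(\Sigma)\le\varepsilon+C\Theta^{11}\eta(T),\qquad|\Sigma|\le C\Theta^5m/\varepsilon .
$$

*Proof.* Write $\eta=\eta(T)$, and let $\kappa_1\in(0,\kappa_0]$ be a small absolute constant.

*Case $\eta\le\kappa_1\Theta^{-6}$.* Apply Lem. 5 to the flows of Lem. 6, with $q=\varepsilon/(1000\,\Theta^2)$. The paths obtained have length at most $C\Theta^3T/\varepsilon$. Then apply Lem. 4 with $l_s=|\gamma_s|$ and $K$ a sufficiently large constant multiple of $\Theta^3/\varepsilon$. With positive probability, the sample has total length at most $C\Theta^5m/\varepsilon$ and
$$
\|Q(\widetilde{\mathcal P})-Q\|^2\le\varepsilon/20+C\Theta^6\eta .
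$$
For small $\kappa_1$ the right side is at most $1/16$. Since $\Pi Q=Q$, Lem. 3 gives the stated time and size, with excess at most $\varepsilon+C\Theta^6\eta$.

*Case $\eta>\kappa_1\Theta^{-6}$.* Take $\mathcal P$ and $\mathcal P'$ from Lem. 7. Apply Lem. 4 to both, using the same random choices, $l_s=|\gamma_s|$, and $K$ a sufficiently large constant multiple of $\Theta^3$. With probability at least $0.7$, the kept paths have total length at most $C\Theta^5m$ and
$$
\|Q(\widetilde{\mathcal P})-Q\|\le\tfrac14,\qquad\|Q(\widetilde{\mathcal P}')\|^2\le C\Theta^5(1+\eta).
$$
The vector $\Pi\chi_\gamma$ depends only on the endpoints of $\gamma$, so $\Pi Q(\widetilde{\mathcal P}')=\Pi Q(\widetilde{\mathcal P})$. Lem. 3 therefore applies to $\widetilde{\mathcal P}'$. The scheme settles in $JT'\le C\Theta^2T$ steps, and its excess is at most $C\Theta^5(1+\eta)\le C\Theta^{11}\eta$. $\square$

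**Corollary 1.** Let $\varepsilon\in(0,1]$. On every connected graph, schemes of size at most $C\Theta^5m/\varepsilon$ achieve the following.

1. Given any averaging scheme $\Sigma'$, of any size, one of them has excess at most $\varepsilon+C\Theta^{11}\mathfrak e(\Sigma')$ and settles in $C\Theta^4\tau(\Sigma')/\varepsilon$ steps.
2. One of them has excess at most $\varepsilon$ and settles in $C\Theta^4\ell/\varepsilon$ steps. This is at most
$$
C\varepsilon^{-1}\min\big\{\Theta^4n,\ \Theta^5\lambda_1^{-1/2}\big\}.
$$

*Proof.* For the first claim, take $T=4\tau(\Sigma')$ and use Prop. 1. For the second, take $T=\ell$ and use Lem. 1. $\square$

**Remark 1.** Apart from the constant register of $o$, the dependencies of $\Sigma_{\mathcal P}$ are acyclic. All eigenvalues of $F$ other than the simple eigenvalue one are therefore zero, on every graph.

The speed also survives asynchrony. Let $N$ be the settling bound of Lem. 3. Suppose that each register is refreshed at least once every $b$ steps, from values at most $b$ steps old. Induction along the dependencies shows that the same equilibrium is reached in $O(bN)$ steps. Alternatively, refreshing each register once in dependency order computes the estimate with at most $|\Sigma_{\mathcal P}|$ scalar transmissions overall.

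## 5. Results for Specific Topologies

The examples below are analytical and concern orders of growth. The constants and logarithmic factors have not been optimized, and no advantage is claimed for small networks.

### 5.1 Case study: ring topology

On the ring, three registers per agent give the exact LS estimate in $n$ steps. Two of them accumulate the measurements from $o$ in the two directions, and the third combines them with the electrical weights. A single register cannot achieve this speed, even with a constant excess.

**Proposition 2.** On the ring with $n$ nodes, every averaging scheme with one register per agent satisfies
$$
\tau\,(1+\mathfrak e)^2\ge n^2/864 .
$$

*Proof.* Put $V=1+\mathfrak e$ and $y_{i,i+1}=1$, so that the minimum cost is $n$. For $i\in\mathbb Z$, let $p_i=\hat x_{i\bmod n}+i$. The equilibrium equations and the definition of the excess give
$$
\sum_{j=i-1}^{i+1}F_{ij}(p_j-p_i)=0,\qquad\sum_{i=1}^n(p_{i+1}-p_i)^2\le Vn .
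$$

The intervals between consecutive $p_i$ cover the circle $\mathbb R/n\mathbb Z$. Those longer than $2V$ have total length at most $n/2$, so the complement $U$ of their union has measure $|U|\ge n/2$. Split the circle into two arcs, each containing half of $U$. Let $H$ be a periodic $C^1$ function with $H''=1$ on one half of $U$, $H''=-1$ on the other, and $H''=0$ elsewhere.

On each half, $H'$ covers an interval of length $|U|/2$ at unit rate. Hence
$$
\frac{|U|^3}{48}\le\int H'^2=-\int HH''\le\frac{|U|}2\operatorname{osc}H ,
$$
which gives $\operatorname{osc}H\ge n^2/96$.

Set $g_i=H(p_i)$. On each interval, $H$ is within $V^2/2$ of its chord, so $\operatorname{osc}g\ge n^2/96-V^2$. Taylor's formula and the equilibrium equations give $\|Fg-g\|_\infty\le2V^2$, since the remainder vanishes on the long intervals. Therefore
$$
\tfrac12\operatorname{osc}g\ge\operatorname{osc}(F^\tau g)\ge\operatorname{osc}g-4V^2\tau .
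$$
It follows that $n^2/96\le9V^2\tau$. $\square$

### 5.2 Other Topologies

Tab. 1 compares the PP scheme with Cor. 1(2). Its second column follows from $\tau\ge1/(2\lambda_1)$ and the Rayleigh quotient of a piecewise linear or two-valued vector. The third follows from Lem. 1 or from inspecting the electrical flows. For fixed $\varepsilon$, the settling time of the proposed scheme is at most the third column times $O(\log^4n)$.

**Table 1.** Orders of growth for some standard networks.

| Topology | PP halving time, any $\rho>0$ | Electrical length $\ell$ |
|---|---|---|
| Ring | $\Omega(n^2)$ | $O(n)$ |
| Square torus | $\Omega(n)$ | $O(\sqrt n\log n)$ |
| Complete binary tree plus one edge | $\Omega(n)$ | $O(\log n)$ |
| Two equal cliques joined by an edge | $\Omega(n^2)$ | at most $5$ |
| Two cliques of size $n/3$ joined by a path | $\Omega(n^3)$ | $O(n)$ |

In general, neither $\ell$ nor the diameter can replace the profile, as two examples show.

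*Exactness can cost a polynomial factor.* Let $k\ge2$ and $s=k^2$. Take a path with $s$ edges, and add $k$ detours of length $s$ in parallel with each edge. The detours carry a fraction $k/(s+k)$ of the end-to-end current, so $\ell\ge k^3/2$. By Prop. 1, zero excess requires $\tau\ge k^3/8$.

Given $\|y\|_\infty\le1$, fit the main path exactly and spread each remaining mismatch evenly along its detour. This estimate has oscillation at most $4s$. If $r\in\mathbb R^k$ collects the mismatches of one block, its cost there is $\|r\|^2/s$. The optimal cost is $r^\top(sI+\mathbf 1\mathbf 1^\top)^{-1}r\ge\|r\|^2/(s+k)$. Thus $\eta(4s)\le1/k$. For large $k$, Thm. 1 attains any fixed positive excess in $O(k^2\log^4k)$ steps.

*Accuracy can require much more time than the diameter.* Take $s+1$ nodes in a row, with $s\ge2$, and join consecutive ones by $s^3$ parallel paths of length $s$. Join each of these nodes to a common hub by one path of length $s$. The diameter is at most $3s$.

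Let $y=1$ along the row and $y=0$ on the paths to the hub. Fitting the row exactly costs at most $2s^4$. If instead $\operatorname{osc}x\le s^2/2$, each of $s^3$ edge-disjoint paths along the row costs at least $s^2/4$. Hence $1+\eta(s^2/2)\ge s/8$, and every scheme with $1+\mathfrak e<s/8$ has $\tau>s^2/8$.

## 6. Conclusions

For equally weighted relative measurements on an undirected network, the confinement profile determines the trade-off between speed and accuracy of time-invariant averaging schemes, up to polylogarithmic factors and a fixed additive tolerance. The trade-off is attained, in this sense, by finite-time schemes of nearly linear size. In particular, nonnegative weights suffice for a square-root acceleration over the PP scheme, up to logarithms and with any fixed positive loss in variance.

Three questions remain open here: bounding the memory of each agent rather than the total, computing the weights in a distributed way, and allowing measurements of unequal variance.
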